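# The Value of a Menu Under Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several firms post menus of lotteries to a unit-demand agent who has independent, bounded valuations and contracts with at most one firm. We ask how many times more a firm can earn from its menu than from its best posted price, holding rivals' menus fixed. For a monopolist the answer is one. Under competition, suppose the agent weakly prefers the firm to all its rivals with probability at least $\kappa$. We show that the largest possible ratio is $\sqrt{\ln(1/\kappa)}+\frac12+o(1)$ as $\kappa\to0$. The lower bound is also reached in equilibrium, in a duopoly whose valuations have atoms at zero. Although one firm's ratio is unbounded, the industry's is not. For any number of firms and any menus, total revenue is at most twice the sum of the firms' best posted-price revenues.

## 1 Introduction

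A monopolist selling one good to a risk-neutral buyer has no use for lotteries (Myerson, 1981; Riley & Zeckhauser, 1983). A firm with competitors sometimes does. Ho (2026) studies a game in which differentiated firms post menus to an agent with independent valuations. He shows that a posted price is a best response under a condition called density-regularity. He also gives an example in which the condition fails and a menu earns about three percent more than any price. Such an example leaves the size of the problem open. If three percent were close to the worst case, restricting firms to prices would be harmless for every distribution. We ask how much a menu can be worth, and to which firms.

Fix a profile of menus. A firm's **gain** is its revenue divided by the most it could earn by switching to a posted price. Its **reach** is the probability that the agent weakly prefers its menu to every rival's. Reach is at least the firm's market share plus the share of agents who buy nothing, so it can be bounded from sales data. Throughout, valuations are independent and bounded, production is costless, and contracting is exclusive.

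Our main result identifies the largest gain of a firm with reach at least $\kappa$. It equals
$$\sqrt{\ln(1/\kappa)}+\tfrac12+o(1)\qquad\text{as }\kappa\to0 .$$
Posted prices therefore guarantee no constant fraction of best-response revenue. The same leading term is attained with Myerson-regular valuations. On the other hand, the gain grows very slowly as the firm loses ground, and the upper bound needs no regularity at all.

Large gains survive equilibrium reasoning. Allowing valuations to have an atom at zero, we construct a duopoly in which the rival has a dominant posted price. In every equilibrium, the first firm has reach at least $\kappa$ and earns more than $\sqrt{\ln(1/\kappa)}+\frac12$ times its equilibrium revenue under price competition.

We then show that large gains are confined to small firms. At any profile, total revenue is at most twice the sum of the firms' best posted-price revenues. In any equilibrium, the firms with a gain of three or more together collect less than five percent of industry revenue, and this bound falls exponentially in the gain.

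### 1.1 Related Literature

A firm's best-response problem is a screening problem with random participation, as in Rochet and Stole (2002). Apart from Ho (2026), the closest paper is Gonczarowski, Immorlica, Li and Lucier (2024). They prove that a price is optimal against an independent outside option when valuations have a monotone hazard rate or decreasing marginal revenue, the weak form of density-regularity. Their Example 1 reports a gain above $1.038$ with a Myerson-regular distribution. These two examples are the only separations we know of in this independent setting, and we know of no earlier bound in terms of market share.

The idea that outside options can make inferior versions profitable is older. Jullien (2000) and Chen and Seshadri (2007) study outside options that vary with the agent's type. Gonczarowski et al. (2024) point out the link with the damaged goods of Deneckere and McAfee (1996). Our contribution is to measure the effect when the outside option carries no information about the valuation.

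Worst-case comparisons of pricing formats have mostly concerned monopoly. Malueg and Snyder (2006) bound the gain from third-degree price discrimination. For a monopolist with several goods, lotteries can be worth an unbounded factor under correlation (Briest, Chawla, Kleinberg & Weinberg, 2010; Hart & Nisan, 2019). We borrow from those constructions the device of placing types at widely separated scales. With unit demand and independent values, the factor is a constant (Chawla, Malec & Sivan, 2015). That benchmark reprices all goods at once. Ours reprices one good and leaves the other menus in place, so our industry bound is a different statement.

Lucier and Saxena (2025) and Babaioff, Grofman, Lucier and Saxena (2026) let a buyer who loses one seller's lottery turn to the other seller. There, lotteries help a leader to shape the follower's response. The latter paper, which assumes known values, shows that pure equilibria of the simultaneous game yield Bertrand revenues. In our model firms move simultaneously, and lotteries serve to screen.

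Section 2 sets out the model. Section 3 presents the main result and its equilibrium version. Section 4 treats the industry, and Section 5 concludes. The remaining proofs are in the appendix.

## 2 Model

There are $n\ge2$ firms. The agent values firm $i$'s good at $\theta_i\sim F_i$. The $\theta_i$ are independent, nonnegative and bounded. A **contract** $(q,t)\in[0,1]\times\mathbb R_{\ge0}$ of firm $i$ gives her utility $q\theta_i-t$. A **menu** $M_i$ is a compact set of contracts containing $(0,0)$. Posting the price $p$ means offering $\{(0,0),(1,p)\}$.

For $x\ge0$, let $U_i(x)=\max_{(q,t)\in M_i}(qx-t)$, and let $(q_i(x),t_i(x))$ be the maximizer with the largest allocation. The agent takes this contract from a firm with the highest $U_i(\theta_i)$. Ties between firms are broken by any fixed rule. Firm $i$'s expected revenue is denoted $ER_i$.

In the **menu-posting game**, firms choose menus simultaneously. In the **price-posting game**, they may only post prices. Equilibria are in pure strategies. This is the model of Ho (2026), except that we do not require densities.

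Firm $i$ faces the outside option $c_i=\max_{j\ne i}U_j(\theta_j)$, which is independent of $\theta_i$. Let $G_i$ be its distribution function. Then
$$ER_i\le \mathbb E\big[t_i(\theta_i)\,G_i(U_i(\theta_i))\big].\tag{1}$$
Equality holds if $F_i$ has no atom at a positive value, because $U_i$ is strictly increasing where $t_i>0$. Under any tie-breaking rule, the supremum of firm $i$'s revenue over posted prices is
$$\pi_i=\sup_{p>0}\ p\,\Pr(\theta_i-c_i\ge p).$$

**Definition 2.1.** The **reach** of firm $i$ is $\kappa_i=\Pr(U_i(\theta_i)\ge c_i)$. When $\pi_i>0$, its **gain** is $ER_i/\pi_i$.

If $\pi_i=0$, then $ER_i=0$ as well. We drop the subscript $i$ when discussing a single firm.

## 3 Main Result

### 3.1 The Largest Gain

For $\kappa\in(0,1)$, let $\rho(\kappa)$ be the supremum of the gain over all markets, all menu profiles, and all firms with reach at least $\kappa$. Write $L=\ln(1/\kappa)$.

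**Theorem 3.1.**

1. *For every $\kappa\in(0,1)$, we have $\rho(\kappa)>\sqrt L+\frac12$. Such a gain occurs in a duopoly with smooth, strictly positive densities on intervals $[0,\bar\theta_i]$, against a rival that posts a price.*
2. *As $\kappa\to0$,*
$$\rho(\kappa)\le\sqrt L+\tfrac12+O\big(L^{-1/4}(\ln L)^{3/2}\big).$$

The following example shows where the gain comes from.

**Example 3.1.** Of every 101 agents, 100 have $\theta=1$ and one has $\theta=100$. Independently, the outside option is $0$ or $50$ with equal probability. Ties favor the firm. The candidate prices $1$, $50$ and $100$ earn $51$, $50$ and $50$ per 101 agents. The menu $\{(0,0),(\frac12,\frac12),(1,50)\}$ earns $25+50=75$.

To win the high type for sure, the firm must leave her a rent of $50$. Once that rent is conceded, it can sell a lottery to low types without tempting her. The general construction repeats this step at many scales.

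### 3.2 Proof of Theorem 3.1 and the Role of Independence

Define
$$w(x)=x-U(x),\qquad s(x)=w(x)/x,\qquad \nu(d\theta)=G(U(\theta))\,F(d\theta).$$
Thus $w(x)$ is the price for the whole good that gives type $x$ the same utility as the menu. The measure $\nu$ has total mass equal to the reach, and (1) reads $ER\le\int t\,d\nu$.

The function $U$ is convex, with $U(0)=0$ and right derivative $q\in[0,1]$. Hence $w$ is concave and non-decreasing, and $s\in[0,1]$ is non-increasing. The transfer $t=w-xw'$ is non-decreasing and lies in $[0,w]$. If $w$ vanishes at a positive point, it vanishes everywhere and revenue is zero. We therefore assume $w>0$ on $(0,\infty)$.

**Lemma 3.1.** *For $0<y'<x<y$,*
$$t(x)\left(\frac1x-\frac1y\right)\le s(x)-s(y),\tag{2}$$
$$w(x)\,\nu([x,\infty))\le\pi,\tag{3}$$
$$(x-y')\,\nu([x,y])\,G(U(y'))\le\pi\,G(U(y)).\tag{4}$$

*Proof.* For (2), divide $U(y)\ge q(x)y-t(x)$ by $y$ and subtract $U(x)/x=q(x)-t(x)/x$.

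For (3), an agent with $\theta\ge x$ and $c\le U(\theta)$ has $\theta-c\ge w(\theta)\ge w(x)$. She therefore accepts the price $w(x)$.

For (4), the price $x-y'$ is accepted whenever $\theta\in[x,y]$ and $c\le U(y')$, because $U(y')\le y'$. By independence, this event has probability $F([x,y])\,G(U(y'))$. Finally, $\nu([x,y])\le F([x,y])\,G(U(y))$. ∎

Both halves of the theorem use the function
$$\psi(a)=\sup_{d\ge0}\,(1-e^{-d}-ad)=\begin{cases}1-a+a\ln a,&0\le a\le1,\\0,&a\ge1.\end{cases}$$

**Lemma 3.2.** *We have $\psi(a)\ge(1-a)^2/2$ on $[0,1]$. For $N>1$,*
$$\frac N4-\frac12<\sum_{j\ge1}\psi(j/N)\le\frac N4-\frac12\,\psi\Big(\frac1{2N}\Big).$$

*Proof.* The first claim follows from $\psi(1)=\psi'(1)=0$ and $\psi''\ge1$ on $(0,1)$. The function $\psi$ is convex and non-increasing, with $\psi(0)=1$ and $\int_0^\infty\psi=\frac14$. The trapezoid rule strictly overestimates this integral, which gives the lower bound. The midpoint rule gives $\sum_j\psi(j/N)\le N\int_{1/(2N)}^\infty\psi$, which gives the upper bound. ∎

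**Proof of Theorem 3.1(1).** By continuity, we can choose $N>1$ with $\sum_{1\le j<N}j\ln(N/j)=L$. Let $K=\lceil N\rceil$, and set
$$s_1=1,\qquad s_{k+1}=s_k\,\frac{K-k}{N}\quad(k=1,\dots,K).$$
Then $s_1>\dots>s_K>s_{K+1}=0$ and $s_1\cdots s_K=\kappa$. By Lemma 3.2,
$$\rho_0:=\sum_{k=1}^K\Big(1-\frac{s_{k+1}}{s_k}\Big)=1+\sum_{j\ge1}\psi(j/N)+\frac LN>\frac12+\frac N4+\frac LN\ge\frac12+\sqrt L .$$

*A finite market.* For large $T$, put
$$x_k=T^k,\qquad w_k=s_kx_k,\qquad c_k=x_k-w_k,\qquad G_k=\frac{\kappa}{s_1\cdots s_k}.$$
Note that $c_1=0$, $G_1=\kappa$, $G_K=1$ and $x_k<c_{k+1}$. The outside option takes the values $c_k$, with $G(c_k)=G_k$. The valuation equals $x_k$ with probability $A/(w_kG_k)$, where $A$ is a normalizing constant.

The firm offers the contracts $(q_k,t_k)$ given by
$$q_k=\frac{c_{k+1}-c_k}{x_{k+1}-x_k}\quad(k<K),\qquad q_K=1,\qquad t_k=q_kx_k-c_k .$$
As $T\to\infty$, we have $q_k\to1-s_{k+1}$ and $t_k/w_k\to1-s_{k+1}/s_k$. For large $T$, the $q_k$ are therefore increasing and lie in $(0,1]$. Hence $U$ interpolates the points $(x_k,c_k)$, and type $x_k$ selects $(q_k,t_k)$. The right side of (1) equals $A\sum_kt_k/w_k=A(\rho_0+o(1))$.

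A price $p$ collects $A\,(p/w_k)\,G(x_k-p)/G_k$ from type $x_k$. There are three cases.

- If $p\le w_k$, this is at most $Ap/w_k$.
- If $w_k<p\le x_k$, then $G(x_k-p)\le G_{k-1}=s_kG_k$, so it is at most $A$.
- If $p>x_k$, it is zero.

With $k$ the first index such that $x_k\ge p$, the total is at most $A(1+\sum_{l>k}x_k/w_l)=A(1+o(1))$. Fix $T$ so large that the ratio of the two revenues exceeds $\sqrt L+\frac12$.

*Smoothing.* Let $X$ and $Y$ be independent, with a smooth density supported in $(0,1)$, and let $\bar x=x_K+1$. Replace $\theta$ by $\theta+\varepsilon X$ and $c$ by $c(1-\varepsilon Y)$. Then redraw $\theta$ uniformly from $[0,\bar x]$ with probability $\varepsilon$. Independently, do the same for $c$ when $c>0$.

Since $t$ and $U$ are non-decreasing, the right side of (1) retains at least a fraction $(1-\varepsilon)^2$ of its value. It now equals $ER$. Without a redraw, $\theta-c$ rises by at most $\varepsilon\bar x$, and a redraw has probability at most $2\varepsilon$. So $\pi$ rises by at most $3\varepsilon\bar x$. For small $\varepsilon$, the gain still exceeds $\sqrt L+\frac12$.

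Now $F$ has a smooth positive density on $[0,\bar x]$, and $G$ consists of such a density and an atom $\kappa$ at zero. Let the rival post the price $1$, and set $F_2(1+c)=G(c)$ for $c\ge0$. Extend its density smoothly and positively to $[0,1]$, with mass $\kappa$ there. The firm faces $G$, and its reach is at least $G(0)=\kappa$. ∎

The upper bound is proved in Appendix A.1. Its logic mirrors the construction. For widely separated types, (2) and (3) limit the revenue from type $k$ to about $(1-s_{k+1}/s_k)\pi$. If that limit is reached, (4) forces $G$ to grow by a factor of about $1/s_k$. The total growth available is about $1/\kappa$. The work lies in showing that crowded or thinly spread types cannot do better by more than $o(1)$.

Only (4) uses independence, and the theorem fails without it. In the finite market, let $c=c_k$ whenever $\theta=x_k$, and give that type probability proportional to $1/w_k$. With ties favoring the firm, its reach is one and its gain still tends to $\rho_0$, which can be arbitrarily large.

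Myerson's regularity condition does not change the leading term.

**Proposition 3.1.** *As $\kappa\to0$, a firm with a non-decreasing virtual value and reach at least $\kappa$ can have gain $\sqrt L-O(\ln L)$ against a rival that posts a price.*

### 3.3 Equilibrium Analysis

The rival's price in Theorem 3.1 was not chosen optimally. The next result shows that the same gain arises when both firms optimize. We let each valuation be zero with positive probability, as when some consumers do not consider a brand.

**Theorem 3.2.** *For every $\kappa\in(0,1)$ there is a duopoly, with each $F_i$ consisting of an atom at zero and a bounded density, that has the following properties. Both the menu-posting game and the price-posting game have an equilibrium. In every equilibrium of the menu-posting game, firm 1 has reach at least $\kappa$. It earns more than $\sqrt L+\frac12$ times its revenue in any equilibrium of the price-posting game.*

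The proof makes firm 1 relevant to few agents and gives the rival's demand a kink. The price at the kink is then the rival's only best response, whatever firm 1 offers.

## 4 The Industry as a Whole

Firm 1 in Theorem 3.2 earns a small part of industry revenue. This is unavoidable. Let $\Pi=\sum_i\pi_i$.

**Theorem 4.1.** *For any number of firms with independent, bounded valuations, and for any menu profile,*
$$\sum_iER_i\le2\,\Pi .$$
*Moreover, for every $r\ge3$,*
$$\sum_{i:\ ER_i\ge r\pi_i}ER_i\le18\,r\,e^{5-4r}\,\Pi .$$

A large gain requires revenue from agents whose valuations lie far below the typical utility available in the market. Such agents have poor offers from everyone. If they are numerous, firms often face weak competition, and some of them could earn a great deal by posting a high price.

In equilibrium, $\pi_i\le ER_i$ for every $i$. Since $54e^{-7}<0.05$, we obtain the following corollary.

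**Corollary 4.1.** *In any equilibrium, the firms with gain at least $r\ge3$ collect at most a fraction $18re^{5-4r}$ of industry revenue. For $r=3$, this is below five percent. If all firms have the same atomless distribution and post the same menu, each has $ER_i\le2\pi_i$.*

Each $\pi_i$ comes from a unilateral deviation. Thus $\Pi$ need not equal industry revenue in an equilibrium of the price-posting game, and Theorem 4.1 does not compare the equilibria of the two games.

## 5 Concluding Remarks

With independent valuations, competition can make a menu worth any multiple of the best price. The multiple is limited by the firm's reach, and in equilibrium large multiples go only to firms with a small share of revenue.

Two constants remain open. The construction gives the explicit bound $\rho(\kappa)\ge\rho_0$, where $\rho_0=2-\kappa$ for $\kappa\ge\frac12$. We have shown that $\rho(\kappa)-\rho_0\to0$ as $\kappa\to0$, but we do not know whether equality holds at a fixed $\kappa$. The factor two in Theorem 4.1 is not sharp, and we do not know the best factor.

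## A Omitted Proofs of Section 3

### A.1 Proof of Theorem 3.1(2)

Rescale money so that $\pi=1$. Let $L$ be large, and set
$$N=2\sqrt L,\quad \eta=N^{-2},\quad h=1-e^{-\eta},\quad\varepsilon=N^{-5},\quad\mu=\frac{6\ln N}{N},\quad \ell=3\mu N .$$
All implied constants are absolute.

**Step 1: Discarding types who rarely buy.** The types with $G(U(\theta))<\kappa/N$ form an initial interval of $\nu$-mass at most $\kappa/N$. The mass above this interval is at least $\kappa(1-1/N)$. By (3), each of these types has $t\le w\le1/(\kappa(1-1/N))$, so together they contribute at most $1/(N-1)$.

Remove them from $\nu$, which preserves (3) and (4). Let $R=\int t\,d\nu$ for the reduced measure.

**Step 2: Grouping types into cells.** We use a shifted grid, as in Hochbaum and Maass (1985). For $\sigma\in[0,1]$ and $k\in\mathbb Z$, let $y_k=e^{(k+\sigma)\eta}$ and $I_k=[e^{\eta^2}y_{k-1},\,y_k]$. If $\sigma$ is uniform, each positive type lies in some cell $I_k$ with probability $1-\eta$. Fix $\sigma$ such that the cells carry at least $(1-\eta)R$.

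Put $b_k=e^{-\eta}\nu(I_k)$, and let $w_k,s_k,t_k,G_k$ be the values of $w,s,t,G\circ U$ at $y_k$. Then
$$(1-\eta)e^{-\eta}R\le\sum_kb_kt_k.\tag{5}$$
Since $w_k\le e^\eta w_{k-1}$, inequality (3) at $y_{k-1}$ gives
$$w_k\sum_{l\ge k}b_l\le1.\tag{6}$$

For $j<k$ and $\delta=y_j/y_k$, inequality (4) gives $b_ky_k(e^{\eta^2}-e^\eta\delta)G_j\le G_k$. The function $e^{\eta^2}-e^\eta\delta-(1-\delta)^2$ is concave in $\delta$ and nonnegative at $\delta=0$ and $\delta=e^{-\eta}$. Hence
$$b_ky_k(1-y_j/y_k)^2\,G_j\le G_k.\tag{7}$$
By Step 1, $G_j\ge\kappa/N$ whenever $b_j>0$.

**Step 3: Discarding light cells.** Call a cell *light* if $b_kw_k<\varepsilon$. If there is a lowest cell of positive mass and it is light, it contributes at most $\varepsilon$ to the sum in (5).

By (7), every other cell has $b_ky_k\le Q:=N/(\kappa h^2)$. By (2), $t_k/y_k\le(s_k-s_{k+1})/h$. The other light cells thus contribute at most
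$$\frac1h\sum_k\min\Big\{\frac\varepsilon{s_k},Q\Big\}(s_k-s_{k+1})\le\frac1h\int_0^1\min\Big\{\frac\varepsilon s,Q\Big\}ds=\frac\varepsilon h\Big(1+\ln\frac Q\varepsilon\Big)=O(1/N).$$

The remaining cells have $y_k\ge w_k\ge\varepsilon$ and meet a bounded support, so there are finitely many. If there are none, we are done. Otherwise, renumber them $1,\dots,K$ in increasing order. They still satisfy (6) and (7).

**Step 4: Charging for the growth of $G$.** Let $u_k=\ln(s_1/s_k)$, which is nonnegative and non-decreasing. Let $\delta_k=y_k/y_{k+1}$, with $\delta_K=0$.

We have $b_kw_k\in[\varepsilon,1]$ and $\delta_k\in[0,1-h]$. Bounding each convex function by its chord gives, for large $N$,
$$-\ln(b_kw_k)\le\mu N(1-b_kw_k),\qquad-2\ln(1-\delta_k)\le\mu N\delta_k .$$
Since $b_ky_k=b_kw_k/s_k$ and $s_1\le1$, inequality (7) yields, for $k\ge2$,
$$\frac1N\ln\frac{G_k}{G_{k-1}}\ge\frac{u_k}N-\mu(1-b_kw_k)-\mu\delta_{k-1}.$$

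Call cell $k$ *deep* if $u_k>\ell$. The deep cells form a final segment that excludes cell 1. Sum the last inequality over them. The left sides total at most $(L+\ln N)/N$, and $\sum_{\rm deep}\delta_{k-1}\le1+\sum_{\rm deep}\delta_k$. Therefore
$$\sum_{k=1}^Kb_kt_k\le\frac{L+\ln N}{N}+\mu+\Phi,\tag{8}$$
where
$$\Phi=\sum_{k=1}^Kb_kt_k+\sum_{k\ \rm deep}\Big[\mu(1-b_kw_k)+\mu\delta_k-\frac{u_k}N\Big].$$

**Step 5: Passing to a vertex.** The expression $\Phi$ is affine in $b$. To bound it, we may therefore take $b$ to be a vertex of the polytope defined by $b\ge0$ and (6).

At a vertex, (6) binds at every $k$ with $b_k>0$. To see this, write $D_k=\sum_{l\ge k}b_l$, and suppose that $b_k>0$ and $D_k<1/w_k$. All indices $j$ with $D_j=D_k$ satisfy $j\le k$, and hence $D_j<1/w_j$. Their common value can then be moved slightly up or down, so $b$ is not a vertex.

Delete the cells with $b_k=0$ one at a time. Keep the numbers $u_k$, and recompute the ratios $\delta_k$ between neighbors, the last ratio being zero. Deleting a cell that is not deep leaves $\Phi$ unchanged. Deleting a deep cell removes a bracket worth at most $2\mu-\ell/N=-\mu$, and lowers its predecessor's term by at most $\mu$. So $\Phi$ does not fall.

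If no cell survives, $\Phi\le0$, and the bound in Step 6 holds trivially. Otherwise, renumber the survivors $1,\dots,K$. For $k<K$, let $\omega_k=w_k/w_{k+1}$ and $z_k=s_{k+1}/s_k=e^{-(u_{k+1}-u_k)}$. Then $b_kw_k=1-\omega_k$ and $\delta_k=\omega_kz_k\le\omega_k$. By (2),
$$b_kt_k\le\frac{(1-\omega_k)(1-z_k)}{1-\omega_kz_k}\le(1-z_k)-\omega_k(1-z_k)^2 .$$
Define $\gamma(d)=1-e^{-d}+\big(2\mu-(1-e^{-d})^2\big)_+$. The contributions to $\Phi$ are bounded as follows.

- A cell $k<K$ that is not deep contributes at most $1-z_k\le u_{k+1}-u_k$.
- A deep cell $k<K$ contributes at most $\gamma(u_{k+1}-u_k)-u_k/N$.
- Cell $K$ contributes at most $1$, less $u_K/N$ if it is deep.

Let $v_1\ge\dots\ge v_J$ be the values of $u_k$ at the deep cells. Put $v_{J+1}=\ell$ and $d_j=v_j-v_{j+1}$, so that $\sum_{j\le J} v_j=J\ell+\sum_{j\le J} jd_j$.

If $J\ge1$, the cells that are not deep contribute at most $\ell+\gamma(d_J)$ in total. Indeed, if the last of them has $u_k=u$, it contributes at most $1-e^{-(v_J-u)}\le(\ell-u)+1-e^{-d_J}$, and the earlier ones contribute at most $u$. Hence
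$$\Phi\le1+\ell+\sum_{j=1}^J\Big[\gamma(d_j)-\frac jN\,d_j-3\mu\Big].\tag{9}$$
If $J=0$, the same inequality follows directly from the list above.

**Step 6: Summing.** Let $a=j/N$. We always have $\gamma(d)-ad\le\psi(a)+2\mu$, so the $j$th bracket in (9) is at most $\psi(a)$.

If $a\le1-3\sqrt\mu$, we claim that $\gamma(d)-ad\le\psi(a)$. Write $\zeta=1-e^{-d}\le d$. The claim is immediate if $\zeta^2\ge2\mu$. Otherwise, by Lemma 3.2,
$$\gamma(d)-ad\le(1-a)\zeta-\zeta^2+2\mu\le\Big(\frac14+\frac29\Big)(1-a)^2\le\psi(a).$$
For these $j$, the bracket is thus at most $\psi(a)-3\mu$. This number is nonnegative, because $\psi(a)\ge9\mu/2$.

Since all these bounds are nonnegative, we may sum them over every $j\ge1$:
$$\Phi\le1+\ell+\sum_{j\ge1}\psi(j/N)-3\mu\big\lfloor N(1-3\sqrt\mu)\big\rfloor\le1+\sum_{j\ge1}\psi(j/N)+9N\mu^{3/2}+3\mu .$$
By Lemma 3.2, the sum is at most $\frac N4-\frac12+O(\ln N/N)$. The right side of (8) is therefore at most
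$$\frac LN+\frac N4+\frac12+O\big(N^{-1/2}(\ln N)^{3/2}\big).$$
Steps 1 and 3 and the factor in (5) add only $O(1/N)$. Substituting $N=2\sqrt L$ completes the proof. ∎

### A.2 Proof of Proposition 3.1

Take $s_k,x_k,w_k,c_k$ and the menu from the finite market of Section 3.2, built for a large parameter $L_0$ in place of $L$. Then $K=O(\sqrt{L_0})$, because $L_0\ge\sum_{j\le N/2}j\ln2$.

Let $\varepsilon=L_0^{-1/2}$, and now set $G_K=1$ and $G_{k-1}=\varepsilon s_kG_k$. A rival with valuation $1+c$ and price $1$ generates this outside option. We have $\ln(1/G_1)=L_0+O(\sqrt{L_0}\ln L_0)$. So we can choose $L_0=L-O(\sqrt L\ln L)$ with $G_1\ge\kappa$.

Let $A=w_1G_1$, and define $F$ on $[x_1,x_K+1]$ by $1-F=A/Y$. Here $Y$ interpolates the points $(x_k,w_kG_k)$ linearly and equals $w_K/(x_K+1-\theta)$ beyond $x_K$.

The slope of $Y$ on $[x_{k-1},x_k]$ is at least $s_kG_k=G_{k-1}/\varepsilon$, and tends to this value as $T\to\infty$. For large $T$, it therefore lies between $G_{k-1}$ and $G_k$. Hence $Y$ is convex, and the virtual value $\theta-Y/Y'$ is non-decreasing. Convexity also gives
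$$Y(\theta)\ge G_k(\theta-c_k)\quad(k\ge1),\qquad Y(\theta)\ge s_kG_k(\theta-x_{k-1})\quad(k\ge2).\tag{10}$$

The types who select contract $k$ have mass $(1-o(1))A/(w_kG_k)$ and utility at least $c_k$. The menu thus earns at least $A(\rho_0-o(1))$.

Consider a price $p$ that sells, and let $k$ be the first index with $p\le\sqrt T\,x_k$.

- Agents with $c=c_k$ yield at most $A$. This follows from the first inequality in (10), or is immediate if $p<x_1$.
- Agents with $c<c_k$ yield at most $pG_{k-1}(1-F(p))\le A\varepsilon p/(p-x_{k-1})\le A\varepsilon(1+o(1))$.
- For each $j>k$, agents with $c=c_j$ yield at most $pG_j(1-F(c_j))\le Ap/(s_j(c_j-x_{j-1}))=A\cdot o(1)$.

As $T\to\infty$, the gain is at least $\rho_0/(1+\varepsilon)-o(1)$. For large $T$, this exceeds $\sqrt{L_0}-1=\sqrt L-O(\ln L)$. ∎

### A.3 Proof of Theorem 3.2

Take the smoothed pair $(F,G)$ from Section 3.2. The density of $G$ on $(0,\bar x]$ lies between two positive constants $g_0$ and $g_1$. Let $B=2/g_0$.

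Firm 1's valuation is drawn from $F$ with probability $\beta$ and is zero otherwise. For firm 2, draw $c\sim G$, and set $\theta_2=B+c$ if $c>0$ and $\theta_2=0$ otherwise.

Let $S(p)=\Pr(\theta_2\ge p)$. On $(0,B]$ we have $S=1-\kappa$. On $[B,B+\bar x]$ we have $S(p)\le1-\kappa-g_0(p-B)$, and so $pS(p)\le BS(p)+(p-B)\le B(1-\kappa)-(p-B)$. Hence
$$pS(p)\le B(1-\kappa)-(1-\kappa)|p-B|\qquad\text{on }[0,B+\bar x].\tag{11}$$

Fix any menu of firm 2. Let $P\in[0,B+\bar x]$ be a random variable whose distribution function is $q_2$ on $[0,B+\bar x)$. On that interval, $U_2(\theta)=\mathbb E(\theta-P)_+$ and $t_2(\theta)=\mathbb E[P\,\mathbf 1\{P\le\theta\}]$. Put $d=\mathbb E|P-B|$. We compare this menu with the price $B$.

When $\theta_1=0$, the menu earns $\mathbb E[PS(P)]$. By (11), it falls short of the price $B$ by at least $(1-\kappa)d$.

When firm 1 offers any utility $u\ge0$, the price $B$ earns $B\Pr(c>0,\ c\ge u)$. Under the menu, a paying agent has $c>0$, pays at most $B+d$, and obtains at most $c+d$. The probability of a payment is thus at most $\Pr(c>0,\ c\ge u)+g_1d$. So the menu outperforms the price by at most $(Bg_1+1)d$.

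Choose $\beta>0$ with $\beta(Bg_1+1)<(1-\beta)(1-\kappa)$. Against every menu of firm 1, the best responses of firm 2 are then exactly the menus with $d=0$. In every equilibrium of either game, firm 1 therefore faces $G$ and has reach at least $\kappa$. Its revenue from any menu is $\beta$ times the revenue under $(F,G)$. The stated ratio follows from the proof of Theorem 3.1(1).

It remains to show that firm 1 has a best response to $G$. Posted-price revenue is continuous, so a best price exists. For menus, take a maximizing sequence. By Helly's theorem, a subsequence of the allocation rules converges almost everywhere on $[0,\bar x]$ to a non-decreasing rule. Along this subsequence, utilities converge uniformly and transfers converge almost everywhere.

The closure of the limiting set of contracts, together with $(0,0)$, is a menu that induces the limiting rule almost everywhere. Since $G$ is upper semicontinuous and transfers are bounded, the reverse Fatou lemma shows that this menu is optimal. ∎

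## B Omitted Proof of Section 4

### B.1 Proof of Theorem 4.1

Let $Z=\max_jU_j(\theta_j)$, and choose $m$ with $\Pr(Z<m)\le\frac12\le\Pr(Z\le m)$. Suppose first that $m>0$. For $\Lambda>1$, put $a=m/\Lambda$. Write $ER_i=R_i^-+R_i^+$, where $R_i^-$ is the revenue from agents with $\theta_i<a$.

**Low valuations.** An agent with $\theta_i<a$ who buys from firm $i$ pays at most $a$ and has $Z\le a$. Hence $\sum_iR_i^-\le a\Pr(Z\le a)$.

Suppose this probability is positive, and let $\beta_i=\Pr(U_i(\theta_i)<m)>0$. Firm $i$ sells at the price $m-a$ whenever $U_i(\theta_i)\ge m$ and $c_i\le a$. By independence, $\Pr(c_i\le a)\ge\Pr(Z\le a)/\beta_i$. Therefore
$$\pi_i\ge(m-a)\Pr(Z\le a)\,\frac{1-\beta_i}{\beta_i}\ge(m-a)\Pr(Z\le a)\ln\frac1{\beta_i}.$$
Since $\prod_i\beta_i\le\frac12$, summing over firms gives
$$\sum_iR_i^-\le\frac{\Pi}{(\Lambda-1)\ln2}.\tag{12}$$
This also holds when $\Pr(Z\le a)=0$.

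**High valuations.** Fix a firm. Add to its menu a contract $(1,p)$ with $p$ above the support. This changes no choices and makes $w$ bounded. There is then an $X>m$ with $w(X)=(X-m)/2$.

Since $G(m)\ge\frac12$, the price $x-m$ shows that $\Pr(\theta\ge x)\le2\pi/(x-m)$ for $x>m$. Together with (3), this gives $\nu([x,\infty))\le\pi D(x)$, where
$$D(x)=\frac1{w(x)}\ \text{ on }[a,X],\qquad D(x)=\frac2{x-m}\ \text{ on }[X,\infty).$$
The function $D$ is absolutely continuous and non-increasing, and it tends to zero. Because $t$ is nonnegative and non-decreasing, $R^+\le\pi\int_a^\infty t\,(-D')\,dx$.

Beyond $X$, we use $t\le w-(x-m)w'$ to obtain
$$\int_X^\infty\frac{2t}{(x-m)^2}\,dx\le\frac{2w(X)}{X-m}=1 .$$
On $[a,X]$, put $\tau=t/w=1-xw'/w$. Then $-tD'=\tau(1-\tau)/x$, and so
$$R^+\le(1+I)\,\pi,\qquad I=\int_a^X\tau(1-\tau)\,\frac{dx}x .$$

Let $\xi=X/m>1$. Then
$$\int_a^X\frac{dx}x=\ln(\Lambda\xi),\qquad\int_a^X\tau\,\frac{dx}x=\ln\frac{s(a)}{s(X)}\le\ln\frac{2\xi}{\xi-1}.$$
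For $\lambda\in[0,1]$ we have $\tau(1-\tau)\le\lambda\tau+(1-\lambda)^2/4$. Hence
$$I\le\lambda\ln\frac{2\xi}{\xi-1}+\frac{(1-\lambda)^2}4\ln(\Lambda\xi).\tag{13}$$

**The first claim.** Take $\Lambda=8$, and consider three cases.

- If $\xi\le\frac52$, then $\lambda=0$ gives $I\le\frac14\ln20<0.79$.
- If $\xi\ge11$, then $\lambda=1$ gives $I\le\ln2.2<0.79$.
- Otherwise, take $\lambda=\frac12$. The bound (13) is convex in $\ln\xi$. Its values at the two endpoints are $\frac12\ln\frac{10}3+\frac1{16}\ln20<0.79$ and $\frac12\ln2.2+\frac1{16}\ln88<0.68$.

Thus $R_i^+\le1.79\,\pi_i$ for every firm. By (12),
$$\sum_iER_i\le\Big(1.79+\frac1{7\ln2}\Big)\Pi\le2\,\Pi .$$

**The second claim.** Take $\Lambda=e^{4r-5}/3$, which exceeds $27$. Use $\lambda=0$ in (13) if $\xi\le3$, and $\lambda=1$ otherwise. In both cases $I\le\frac14\ln(3\Lambda)$, so $R_i^+\le(r-\frac14)\pi_i$.

A firm with $ER_i\ge r\pi_i$ therefore has $R_i^-\ge ER_i/(4r)$. By (12), the total revenue of such firms is at most
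$$\frac{4r\,\Pi}{(\Lambda-1)\ln2}=\frac{12\,r\,e^{5-4r}}{(1-3e^{5-4r})\ln2}\,\Pi\le18\,r\,e^{5-4r}\,\Pi .$$

Finally, suppose $m=0$. The bounds on $R_i^+$ used only $G_i(m)\ge\frac12$, so they hold with any positive $m'$ in place of $m$. Letting $m'\downarrow0$ sends $R_i^-\le m'/\Lambda$ to zero. These bounds then apply to all of $ER_i$, and both claims follow. ∎
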